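# ONE NUMBER CAN COST ALMOST A COVARIANCE: COMMUNICATING FEDERATED SPECTRAL DISAGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spectral disagreement among $K$ federated clients is one number, yet it is computed by uploading an $m\times m$ covariance from every client. We ask how much of this upload is necessary. Our bounds concern worst-case inputs and large $m$, with $K$ and the additive accuracy $\varepsilon\le1$ fixed. For an absolute constant $C$, the optimal one-round cost per client lies between $m^{2-C\min\{\sqrt\varepsilon,\,1/\sqrt K\}}$ and $m^{2-\frac12\sqrt{\varepsilon/K}}$ bits. The saving in the exponent is therefore of order $\sqrt\varepsilon$ for fixed $K$, and of order $1/\sqrt K$ for fixed $\varepsilon$. The lower bound allows arbitrary nonlinear messages, shared randomness and free downlink. For any fixed number of rounds, the exponent still tends to $2$ as $K\to\infty$ or $\varepsilon\to0$. In contrast, $O(\sqrt{K/\varepsilon})$ rounds reduce the cost to $O(m\log^3m)$ bits. The same results hold for the von Neumann entropy of the pooled representation. The main tool is a mixing theorem for interleaved products of orthogonal matrices that tolerates a message of nearly quadratic length.

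## 1 INTRODUCTION

A short answer need not have a short protocol. Suppose that each client holds a trace-normalized feature covariance and the server wants to know how diverse their average $\bar\rho$ is. If diversity is measured by $-\log\operatorname{Tr}\bar\rho^2$, then $O(\log m)$ bits per client give constant accuracy (Alon et al., 1999). If it is measured by von Neumann entropy (VNE) and all covariances are diagonal, polylogarithmically many bits suffice (Harvey et al., 2008). We show that for general covariances the VNE can cost almost $m^2$ bits, even when all clients have the same flat spectrum.

The question comes from *Averaging Models Is Not Averaging Spectra* (Anonymous, 2027). Motivated by dimensional collapse under heterogeneous data (Shi et al., 2023), that paper measures disagreement by the gap $\chi$ between the pooled entropy and the mean local entropy. Its method, FedVNA, is designed to reduce this gap. The server evaluates $\chi$ from one full matrix per client and class, which costs 10 MiB per client and round in the reported experiments. The paper lists this expense among its limitations. It leaves open whether a much smaller summary could serve instead.

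Our answer has three parts. *Obstruction:* in a fixed number of rounds, no choice of summary keeps the exponent away from $2$ as the federation grows or the accuracy tightens. *Compression:* local spectral truncation followed by sketching attains the optimal order of saving in one round, in each of $K$ and $\varepsilon$ separately. *Interaction:* a number of rounds independent of $m$ makes the cost nearly linear.

**Scope.** The results are worst-case and asymptotic in $m$. The constants are large and give no numerical guidance at $m=512$. The lower bound applies to any exchange from which $\chi$ or the pooled entropy can be estimated. It does not apply to training methods whose messages determine neither.

## 2 THE POOLED SPECTRAL DIAGNOSTIC

Fix one class. Client $k\in[K]$, with $K\ge2$, holds a real $m\times m$ density matrix $\rho_k$, that is, a positive semidefinite matrix of unit trace. Every such matrix is the normalized centered covariance of at most $2m$ feature vectors. With natural logarithms and weights $w_k\ge0$ summing to one, set

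$$S(\rho)=-\operatorname{Tr}\rho\log\rho,\qquad \bar\rho=\sum_kw_k\rho_k,\qquad \chi=S(\bar\rho)-\sum_kw_kS(\rho_k).\tag{1}$$

In each round of a protocol, every client sends a nonempty bit string of predetermined length. The string may be any measurable function of the client's matrix, shared randomness, and all messages from earlier rounds. Computation and downlink are thus free. The *cost* is the largest total number of bits sent by one client.

Let $B_R(m,K,\varepsilon)$ be the least cost of an $R$-round protocol that, for $w_k=1/K$ and every input, estimates $\chi$ within $\varepsilon$ with probability at least $2/3$. All proofs below also apply with $S(\bar\rho)$ in place of $\chi$, and the upper bounds hold for arbitrary weights. Constants in $O(\cdot)$ bounds involving a dimension may depend on the parameters held fixed.

## 3 OBSTRUCTION: A NEARLY QUADRATIC LOWER BOUND

**Theorem 1 (Cost of spectral disagreement).** *There is an absolute constant $C$ such that, for all $K\ge2$, $R\ge1$, $\varepsilon>0$ and all $m\ge m_0(K,R,\varepsilon)$,*

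$$B_R(m,K,\varepsilon)\ \ge\ m^{\,2-C\ell_*^{-1/R}},\qquad \ell_*=\max\{\varepsilon^{-1/2},\ e^{-C\varepsilon}\sqrt K\}.\tag{2}$$

The accuracy need not be small. Fix any number of rounds and any approximation factor for the effective rank $e^{S(\bar\rho)}$. Then the exponent in (2) tends to $2$ as $K\to\infty$.

The proof starts from a two-party problem. In $\mathrm{Chain}(\ell,n)$, Alice holds $X_1,\dots,X_\ell\in O(n)$ and Bob holds $Y_1,\dots,Y_\ell\in O(n)$. They are promised that

$$X_\ell Y_\ell\cdots X_1Y_1e_1=\sigma e_1,\qquad\sigma\in\{1,-1\}.$$

They share randomness and alternate messages, with either party starting. The last recipient accepts or rejects. The *advantage* is the infimum of the acceptance probability over inputs with $\sigma=1$, minus its supremum over inputs with $\sigma=-1$.

**Proposition 2 (Long chains hide a sign).** *Fix integers $q\ge1080$, $R\ge1$ and $\ell\ge(q+1)^R$, and put $\gamma=540/q$. Every protocol for $\mathrm{Chain}(\ell,n)$ with $R$ messages of at most $n^{2-4\gamma}$ bits each has advantage $O(n^{-2})$.*

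One hidden sign changes only a few eigenvalues. The advantage is so small, however, that order $n$ such changes remain hidden. We now describe which changes are available.

A *block* $b=(Q_1,\dots,Q_K)$ is a tuple of orthogonal projections on a finite-dimensional complex space, up to simultaneous unitary conjugation. Each block is uniquely a direct sum of irreducible blocks. We regard it as an element of the real vector space whose basis is the nonzero irreducible blocks. Direct sums then become sums, and zero padding is ignored. With $Q=\sum_kQ_k$, the quantities

$$\tau(b)=\operatorname{Tr}Q,\qquad h(b)=\operatorname{Tr}Q\log Q$$

extend linearly. For $\nu=\sum_b\nu_bb$ written in this basis, let $\|\nu\|=\sum_b|\nu_b|\tau(b)$.

For $U\subseteq[K]$ and unit complex numbers $s=(s_k)_{k\in U}$, define a block $b(U,s)$ on $\mathbb C^2$. Its $k$th projection is onto the line through $(1,s_k)$ if $k\in U$, and is zero otherwise. For $A\subseteq U$, let $s^{A,z}$ be $s$ with the coordinates in $A$ multiplied by $z$. A *move of length $N$* is a vector

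$$\sum_{z^N=1}b(U,s^{A,z})-\sum_{z^N=-1}b(U,s^{A,z}).\tag{3}$$

Applying the move means replacing the second direct sum by the first. The negative of a move is again a move, obtained by replacing $s$ with $s^{A,\exp(i\pi/N)}$.

**Proposition 3 (Accumulation of hidden moves).** *Let $q,\gamma,R,\ell$ be as in Proposition 2. Suppose that a real linear combination $\nu$ of moves of length at least $\ell$ satisfies $|h(\nu)|>\varepsilon\|\nu\|$. Then $B_R(m,K,\varepsilon)>m^{2-5\gamma}$ for all large $m$.*

**Proposition 4 (Two witnesses).** *There is an absolute constant $C_0$ such that a combination $\nu$ of moves of length at least $\ell$ with $|h(\nu)|>\varepsilon\|\nu\|$ exists in each of the following cases:*

*(a) $216\,\ell^2\varepsilon<1$;*

*(b) $\ell$ is a power of two and $K\ge C_0e^{C_0\varepsilon}\ell^2$.*

**Proof roadmap.** A character estimate shows that a message of $n^{2-3\gamma}$ bits leaves half the columns of a long interleaved product almost uniform. This lets us remove messages one at a time, which proves Proposition 2. Each move is then concealed inside an auxiliary block that can be reused, which proves Proposition 3. In the witnesses, most blocks cancel while the entropy changes add up. The second witness uses different bipartitions of the clients for different moves. This is how a two-party lower bound yields dependence on $K$. The proofs are in Appendix A.

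## 4 COMPRESSION: A ONE-ROUND PROTOCOL

Low-degree moments of a sum of matrices can be sketched. The difficulty is to express entropy through moments whose degree does not grow with $m$. We do so by letting each client discard its own large eigenvalues, separately at every scale.

For $t>0$, let $T_{k,t}$ be $w_k\rho_k$ with all eigenvalues above $t/K$ set to zero. Put

$$H_t=\frac1t\sum_kT_{k,t},\qquad\text{so that}\quad 0\preceq H_t\preceq I,\quad \operatorname{Tr}H_t\le 1/t.$$

For an integer $D\ge2$, define a polynomial $\varphi$ of degree $2D-1$ by

$$\varphi(0)=0,\qquad \varphi'(\sin^2\theta)=\left(\frac{\sin D\theta}{D\sin\theta}\right)^4.$$

**Lemma 5 (Entropy from moments of bounded degree).** *There is an explicit number $\kappa_D$ such that, for every input,*

$$\left|S(\bar\rho)-\kappa_D-\int_{1/m}^{D^4}\operatorname{Tr}\varphi(H_t)\,dt\right|\le\frac{2K+4}{D^2}.\tag{4}$$

**Theorem 6 (One round).** *Fix $K\ge2$ and $0<\varepsilon\le1$, and let $D=\lceil\sqrt{8K/\varepsilon}\rceil$. Then $B_1(m,K,\varepsilon)=O(m^{2-2/D}\log^3m)$.*

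In the protocol, the clients draw shared scales $t$ and shared Gaussian matrices $G$ with $O(m^{1-1/D})$ columns. Each uploads $G^\top T_{k,t}G$. The server needs only the sum of these uploads.

**Corollary 7 (The one-round exponent).** *There is an absolute constant $C$ such that, for $K\ge2$, $0<\varepsilon\le1$ and all $m\ge m_0(K,\varepsilon)$,*

$$m^{\,2-C\min\{\sqrt\varepsilon,\,1/\sqrt K\}}\ \le\ B_1(m,K,\varepsilon)\ \le\ m^{\,2-\frac12\sqrt{\varepsilon/K}}.\tag{5}$$

This follows from Theorems 1 and 6, because $2/D>\frac12\sqrt{\varepsilon/K}$.

## 5 INTERACTION: A NEARLY LINEAR PROTOCOL

Equation (4) can also be evaluated by matrix–vector products, at one round per product.

**Theorem 8 (Several rounds).** *With $K,\varepsilon,D$ as in Theorem 6, $B_D(m,K,\varepsilon)=O(m\log^3m)$.*

**Interpretation.** Rounds are the resource that removes the quadratic cost. By Theorem 1, a cost of at most $m^{3/2}$ requires $\Omega(\log(K/\varepsilon))$ rounds. By Theorem 8, $O(\sqrt{K/\varepsilon})$ rounds are enough. The client matrices must stay fixed during these rounds, so they are additional to the rounds of training.

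## 6 RELATED WORK

**Spectral diagnostics.** VNE and its exponential are established measures of diversity (Kim et al., 2023; Friedman & Dieng, 2023). Anonymous (2027) introduced the federated setting (1). Rahmani et al. (2025) prove communication limits for estimating an entire covariance when features are split among agents. Our target is a scalar, and each client knows its own matrix exactly.

**Lower bounds for spectral functions.** Li et al. (2014) bound the dimension of linear sketches for matrix norms. Such bounds do not cover nonlinear client processing like the truncation in Section 4. Li & Woodruff (2016) prove bit lower bounds of the form $m^{1-g(\varepsilon)}$ for many functions of singular values, using the hidden hypermatching problem of Verbin & Yu (2011). Nearly quadratic bounds are known for rank, in dynamic streams (Assadi et al., 2017) and over finite fields (Sherstov & Storozhenko, 2024). Rank differs from entropy in being sensitive to arbitrarily small eigenvalues. We know of no earlier nearly quadratic bound for unrestricted messages that estimate (1) to constant accuracy.

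**Borrowed techniques.** Reducing interleaved products to products of conjugacy classes is due to Gowers & Viola (2015). Arunachalam et al. (2023) study an interleaved problem on the special unitary group and prove an $\Omega(\sqrt n)$ bound for unlimited rounds. Our round elimination follows the strategy used for cycle counting by Assadi et al. (2020). Moment matching and polynomial approximation are standard for Shannon entropy (Wu & Yang, 2016), and the nodes of our second witness come from Špalek (2008). The moment estimator in Theorem 6 is that of Li et al. (2014). Theorem 8 uses stochastic trace estimation (Hutchinson, 1989).

## 7 DISCUSSION AND CONCLUSION

For large federations, the full-covariance upload is nearly optimal in its exponent if spectral disagreement must be measured in one round on arbitrary inputs. A substantial saving requires more rounds, a different diagnostic such as $\operatorname{Tr}\bar\rho^2$, or assumptions on the features.

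Two quantitative gaps remain. The bounds in (5) match in $K$ and in $\varepsilon$ separately, but not jointly. The number of rounds needed for nearly linear cost lies between order $\log(K/\varepsilon)$ and order $\sqrt{K/\varepsilon}$.

## A PROOFS

### A.1 Proof of Proposition 2

Throughout, $\gamma=540/q\le1/2$, and $n$ is large in terms of $q$ and $R$. Distances between laws are in total variation.

We use standard facts about the space $\mathcal H_d$ of degree-$d$ spherical harmonics on the unit sphere of $\mathbb R^n$, with normalized measure. It is an absolutely irreducible representation $\pi_d$ of $O(n)$. Its character $\psi_d$ and dimension $n_d$ satisfy

$$\sum_d\psi_d(W)z^d=\frac{1-z^2}{\det(I-zW)},\qquad \binom{n+d-2}{d}\le n_d\le\binom{n+d}{d}.\tag{6}$$

Its reproducing kernel is $n_d\langle\xi_u,\xi_{u'}\rangle$, where the unit vectors $\xi_u\in\mathcal H_d$ obey $\pi_d(W)\xi_u=\xi_{Wu}$. For $0<z<1$, the sum of these kernels with weights $z^d$ is the Poisson kernel $\mathcal P_z(u,u')$, which is positive.

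We also use concentration (Meckes, 2019, Theorem 5.17). On either component of $O(n)$, a function that is $L$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-(n-2)t^2/(24L^2)}$. The trace is $\sqrt n$-Lipschitz and has mean zero on each component. Hence, for Haar $W$,

$$\Pr(|\operatorname{Tr}W|>t)\le2e^{-t^2/72}.\tag{7}$$

**Step 1: a small trace controls every spherical character.** Put $t=n^{1-\gamma}$. We claim that

$$|\operatorname{Tr}W|\le t\quad\Longrightarrow\quad|\psi_d(W)|/n_d\le n_d^{-\gamma/60}\quad\text{for all }d\ge1.\tag{8}$$

Let $|z|=a<1$. The function $y\mapsto-\frac12\log(1+a^2-2ay)$ is convex on $[-1,1]$, so it lies below its chord. Apply this at $y_j=\operatorname{Re}(z\lambda_j)/a$, where the $\lambda_j$ are the eigenvalues of $W$. Since $\sum_jy_j\le t$, Cauchy's estimate in (6) gives

$$|\psi_d(W)|\le2a^{-d}(1-a)^{-(n+t)/2}(1+a)^{-(n-t)/2}.\tag{9}$$

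Let $x=d/n$ and $\delta=81^{-2/\gamma}$.

Suppose $x\le\delta$, and take $a=x^{1-\gamma}\le1/2$. Then $na^2\le d$ and $ta=d^{1-\gamma}\le d$. The right side of (9) is at most $2a^{-d}e^{na^2+2ta}\le2a^{-d}e^{3d}$. By (6), $(2x)^{-d}\le n_d\le x^{-2d}$. Therefore

$$|\psi_d(W)|/n_d\le(81x^\gamma)^d\le x^{\gamma d/2}\le n_d^{-\gamma/4}.$$

Suppose $x>\delta$, and take $a=x/(1+x)$. With $E=a^{-d}(1-a)^{-n}$, the entropy bounds on binomial coefficients give $E/(n+d+1)^3\le n_d\le E$. For large $n$, uniformly in $x>\delta$,

$$|\psi_d(W)|/n_d\le2(n+d+1)^3(1+2x)^{-(n-t)/2}\le(1+x)^{-n/4}.$$

Treating $x\le1$ and $x\ge1$ separately gives

$$\frac{\log E}{n\log(1+x)}=1+\frac{x\log(1+1/x)}{\log(1+x)}\le1+\log_2(1+1/\delta)\le\frac{14}\gamma.$$

Thus $|\psi_d(W)|/n_d\le E^{-\gamma/56}\le n_d^{-\gamma/56}$, which proves (8).

**Step 2: one column is almost uniform.** Let $X=(X_1,\dots,X_q)$ and $Y=(Y_1,\dots,Y_q)$ consist of independent Haar matrices in $O(n)$. Write $P(X,Y)=X_qY_q\cdots X_1Y_1$. Let $M=M(X)$ take at most $2^c$ values, where $c=n^{2-3\gamma}$. We claim that $(M,Y,Pe_1)$ is within $n^{-3}$ of $(M,Y,u)$, where $u$ is an independent uniform unit vector.

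Messages of probability below $4^{-c}$ have total probability at most $2^{-c}$. Fix any other message, and let $X,X'$ be independent samples conditioned on it. For each $Y$, the conditional law of $Pe_1$ has a density $g_Y\le4^c$. Writing $g_{Y,d}$ for its component in $\mathcal H_d$,

$$\sum_dz^d\,\mathbb E_Y\|g_{Y,d}\|_2^2=\mathbb E_{X,X'}F_z,\qquad F_z=\mathbb E_Y\,\mathcal P_z\big(P(X,Y)e_1,P(X',Y)e_1\big)\ge0.\tag{10}$$

By Schur's lemma, the Haar average of $\pi_d(Y_i^\top WY_i)$ is $(\psi_d(W)/n_d)I$. Put $W_i=X_i^\top X_i'$. Averaging over $Y_q,\dots,Y_1$ in that order gives

$$F_z=1+\sum_{d\ge1}z^dn_d\prod_{i=1}^q\frac{\psi_d(W_i)}{n_d}.\tag{11}$$

If every $|\operatorname{Tr}W_i|\le t$, then (8), $\gamma q/60=9$ and $n_d\ge nd/2$ give $F_z\le1+\sum_{d\ge1}n_d^{-8}=1+O(n^{-8})$.

For the remaining pairs, use $F_z\ge0$ to pass to unconditioned Haar measure at the price of a factor $16^c$. The $W_i$ are then independent and Haar. Integrating (11) over any one of them gives $1$. By a union bound and (7), these pairs contribute at most

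$$16^c\,q\Pr(|\operatorname{Tr}W|>t)\le2q\,16^c\,e^{-n^{2-2\gamma}/72}=O(n^{-8}).$$

Both bounds are uniform in $z$. Letting $z\uparrow1$ in (10) yields $\mathbb E_Y\|g_Y-1\|_2^2=O(n^{-8})$. The distance is therefore $O(n^{-4})+2^{-c}\le n^{-3}$.

**Step 3: half the columns are almost uniform.** Now take $X,Y$ in $O(2n)^q$, with the same bound $c=n^{2-3\gamma}$. Let $J$ be a fixed $2n\times n$ matrix with orthonormal columns. We claim that $(M,Y,PJ)$ is within $n^{-2}$ of $(M,Y,F)$, where $F$ is an independent uniform orthonormal $n$-frame.

By rotating $Y_1$, assume $J=(e_1,\dots,e_n)$. Fix $j\le n$. Let $O_0=I$. Independently draw Haar matrices $O_1,\dots,O_{2q}\in O(2n)$ and $\tilde X_i,\tilde Y_i\in O(2n-j+1)$. The matrices

$$Y_i=O_{2i-1}(I_{j-1}\oplus\tilde Y_i)O_{2i-2}^\top,\qquad X_i=O_{2i}(I_{j-1}\oplus\tilde X_i)O_{2i-1}^\top$$

are independent and Haar, since each contains a fresh Haar factor. Moreover, $P=O_{2q}(I_{j-1}\oplus P(\tilde X,\tilde Y))$.

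Fix the $O_i$. Then $M$ is a function of $\tilde X$, $Y$ is a function of $\tilde Y$, and the first $j-1$ columns of $P$ are fixed. Apply Step 2 in dimension $2n-j+1\ge n$. Jointly with $(M,Y,Pe_1,\dots,Pe_{j-1})$, the column $Pe_j$ is within $n^{-3}$ of a uniform unit vector orthogonal to the earlier columns. Summing over $j$ proves the claim.

**Step 4: removing one message.** Take a protocol for $\mathrm{Chain}(qp+1,2n)$ whose messages have at most $n^{2-3\gamma}$ bits. We construct a protocol for $\mathrm{Chain}(p,n)$ with one message fewer and advantage smaller by at most $2pn^{-2}$.

Call the first sender the speaker. Let $Z_1,\dots,Z_p$ be her matrices in the smaller instance. Independently for each $j$, draw Haar elements $O_j,O_j'\in O(2n)$, $V_j\in O(n)$ and $Y^j\in O(2n)^q$. Draw $X_1^j,\dots,X^j_{q-1}$ from Haar measure, and define $X_q^j$ by

$$P_j:=P(X^j,Y^j)=O_j'(Z_j\oplus V_j)O_j^\top.$$

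In the chain, replace $Z_j$ by the word $O_j'^\top X_q^jY_q^j\cdots X_1^jY_1^jO_j$. Replace each matrix $Z$ of the listener by $Z\oplus I_n$. Give the $X_i^j$ to the speaker, and give the products of consecutive remaining factors to the listener. After padding with an identity, this is an instance of $\mathrm{Chain}(qp+1,2n)$ with the same sign.

Let $\Pi$ consist of the protocol's random coins, its first message, and all $(O_j,O_j',Y^j)$. The elements $X^j,Y^j,O_j,V_j$ are independent and Haar, and $O_j'=P_jO_j(Z_j\oplus V_j)^\top$. The first $n$ columns of $O_j'$ are thus $F_jZ_j^\top$, where $F_j=P_jO_j(e_1,\dots,e_n)$. Because of $V_j$, its other columns form a uniform completion of this frame.

Apply Step 3 for one $j$ at a time, fixing the coins, $O_j$, and the variables with other indices. At total cost $pn^{-2}$, all the $F_j$ become independent uniform frames. The $O_j'$ are then Haar and independent of the rest of $\Pi$. So, on every input, the law of $\Pi$ is within $pn^{-2}$ of one fixed law.

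The new protocol draws $\Pi$ publicly from that fixed law. The speaker draws $(X^j)_j$ from its conditional law given $\Pi$ in the original experiment, using an arbitrary value where this law is undefined. That law depends only on her input. The listener builds his matrices from $\Pi$ and his input. They continue from the second message. Every acceptance probability changes by at most $pn^{-2}$.

**Step 5: iteration.** With no messages, $\mathrm{Chain}(1,n_0)$ has advantage at most zero, because the party who does not answer can flip the sign. Take $n_0=\lfloor n/2^R\rfloor$, so that $n^{2-4\gamma}\le n_0^{2-3\gamma}$ for large $n$. Let $p_0=1$ and $p_{i+1}=qp_i+1$, so that $p_R\le(q+1)^R\le\ell$. Padding with identities embeds $\mathrm{Chain}(p_R,2^Rn_0)$ in $\mathrm{Chain}(\ell,n)$. Applying Step 4 a total of $R$ times bounds the advantage by $O(n^{-2})$. ∎

### A.2 Proof of Proposition 3

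**Step 1: realizing a move by a chain.** Fix a move (3) and an instance of $\mathrm{Chain}(N,n)$. Bob replaces $Y_1$ by $Y_1(1\oplus V)$, with $V$ Haar in $U(n-1)$. The product $P$ of the chain becomes $\sigma\oplus V'$, where $V'$ is Haar for every instance.

Define unitaries on $(\mathbb C^n)^N$ by $(\mathbf Xx)_i=X_ix_i$ and $(\mathbf Y^{-1}x)_{i+1}=Y_{i+1}x_i$, with indices modulo $N$. Alice gives client $k\in A$ the projection onto the graph of $s_k\mathbf X$. Bob gives client $k\in U\setminus A$ the projection onto the graph of $s_k\mathbf Y$, and gives zero to the clients outside $U$.

Conjugate by $I\oplus\mathbf Y^{-1}$ and diagonalize $\mathbf Y^{-1}\mathbf X$. The block becomes $\bigoplus_zb(U,s^{A,z})$, where $z$ runs over the eigenvalues of $\mathbf Y^{-1}\mathbf X$. This matrix is a cyclic block shift with characteristic polynomial $\det(z^NI-P)$. The block is therefore

$$\bigoplus_{z^N=\sigma}b(U,s^{A,z})\ \oplus\ \mathcal R.\tag{12}$$

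We call the random block $\mathcal R$ the *reservoir* of the move. Its law does not depend on the instance. It has dimension $O(n)$ and deterministic client ranks.

**Step 2: one move is undetectable.** Add to (12) any independent, publicly sampled block, pad with zeros, and conjugate by a public Haar unitary. The law of the resulting client inputs depends only on $\sigma$.

Alice and Bob can simulate an $R$-round protocol of cost $B$ with $R$ messages of at most $KB$ bits. Alice sends her clients' round 1, Bob sends his clients' rounds 1 and 2, Alice sends rounds 2 and 3, and so on. The recipient of message $R$ can complete the transcript. Suppose $KB\le n^{2-4\gamma}$. By Proposition 2, applying a move in the presence of its reservoir then changes the probability of any output event by $O(n^{-2})$.

**Step 3: repeating the moves.** The hypothesis on $\nu$ is an open condition and is invariant under scaling. We may thus take its coefficients on the moves to be rational, and then positive integers. So $\nu$ is the sum of a finite list of moves.

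Let $b^0$ be the direct sum of all blocks that these moves remove, and $b^1$ the direct sum of those they insert. Let $b^+$ and $b^-$ be the positive and negative parts of $\nu$ in the irreducible basis. Up to zero padding, $b^1\oplus b^-=b^0\oplus b^+$. Running through the list once therefore turns $b^0\oplus b^-$ into $b^0\oplus b^+$. Moves preserve every client's rank, so $\tau(b^+)=\tau(b^-)=\|\nu\|/2$.

Let $\mathcal R_*$ contain one independent reservoir for each listed move. For a large integer constant $\Lambda$, consider the two random blocks

$$b^0\oplus\mathcal R_*\oplus(b^\pm)^{\oplus\Lambda n}.$$

For each sign, take the direct sum of $K$ independent copies, with the clients relabeled by the $K$ cyclic shifts. All clients now have equal rank. Choose $n$ proportional to $m$ so that every intermediate block fits in $\mathbb C^{\lfloor m/2\rfloor}$. Pad to that dimension and conjugate by a Haar unitary.

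The two resulting input laws are joined by $O(n)$ moves. If $B\le m^{2-5\gamma}$, then $KB\le n^{2-4\gamma}$ for large $m$. By Step 2, the two output laws are within $O(1/n)$ of each other.

**Step 4: the entropy gap.** Each client views its projection as a real matrix, which doubles all multiplicities, and normalizes the trace. For the whole block $b$,

$$S(\rho_k)=\log\frac{2\tau(b)}K,\qquad S(\bar\rho)=\log(2\tau(b))-\frac{h(b)}{\tau(b)}.$$

The value $\tau(b)$ is deterministic and common to both laws. In every realization,

$$h(b)/\tau(b)=2h(b^\pm)/\|\nu\|+O(1/\Lambda).$$

Since $2|h(\nu)|/\|\nu\|>2\varepsilon$, a large $\Lambda$ separates the values of $S(\bar\rho)$, and of $\chi$, by more than $2\varepsilon$ between the two laws. Thresholding a correct estimate gives an event whose probabilities differ by at least $1/3$. This contradicts Step 3. ∎

### A.3 Proof of Proposition 4

**The witness for high accuracy.** Let $b_\theta=b(\{1,2\},(e^{i\theta},1))$. Its two projections sum to a matrix with eigenvalues $1\pm\cos(\theta/2)$. The series $\log(1-\cos\phi)=-\log2-2\sum_{j\ge1}\cos(j\phi)/j$ gives

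$$h(b_\theta)=\text{const}+\sum_{N\ge1}\frac{2\cos N\theta}{N(4N^2-1)}.\tag{13}$$

Let $\Phi(\theta)=\sum_{|j|<\ell}(1-|j|/\ell)e^{ij\theta}\ge0$ be the Fejér kernel. Average over the uniform grid of $2(3\ell)!$ angles, and set

$$\nu=\mathbb E_\theta\big[\cos(2\ell\theta)\Phi(\theta)\,b_\theta\big]=\sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)\mathbb E_\theta\big[\cos((2\ell+j)\theta)\,b_\theta\big].$$

For $\ell<N<3\ell$, translation by $\pi/N$ preserves the grid and negates $\cos N\theta$. Hence $\mathbb E_\theta[\cos(N\theta)b_\theta]$ is a combination of moves of length $N$ with $A=\{1\}$.

The coefficients in (13) are positive, so the value of $h$ on this term is at least $1/(N(4N^2-1))\ge1/(108\ell^3)$. The weights $1-|j|/\ell$ sum to $\ell$. Thus $h(\nu)\ge1/(108\ell^2)$, while $\|\nu\|\le2\,\mathbb E_\theta\Phi=2$. This proves (a).

**The witness for many clients.** Let $L=2\ell$, a power of two. For $I\subseteq[K]$, let $u_I$ be the one-dimensional block with $Q_k=1$ for $k\in I$ and $Q_k=0$ otherwise. Define $p_T=\sum_I(-1)^{|I\cap T|}u_I$.

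*Step 1: if $|T|\ge L$, then $p_T$ is a combination of moves of length $\ell$.* First let $|T|\ge L$ be even, and let $T\subseteq U\subseteq[K]$. On the group of $U$-tuples of $L$th roots of unity, expand

$$f(s)=\mathbf 1\{s\in\{\pm1\}^U\}\prod_{k\in T}s_k$$

in the characters $s^j=\prod_ks_k^{j_k}$, where $j\in\mathbb Z_L^U$. Negating any $s_k$ with $k\in T$ negates $f$. So every character that occurs has $j_k$ odd for all $k\in T$.

An odd residue generates $\mathbb Z_L$. Adjoining it therefore enlarges a set of subset sums, unless that set is already all of $\mathbb Z_L$. Since $|T|\ge L$, some $A\subseteq T$ has $\sum_{k\in A}j_k\equiv\ell\pmod L$. For this $A$,

$$\sum_ss^j\,b(U,s)=\frac1L\sum_ss^j\sum_{z^L=1}z^\ell\,b(U,s^{A,z}),$$

and the inner sum is a move of length $\ell$. Summing over $j$ and taking real parts shows that $\sum_sf(s)b(U,s)$ is a real combination of such moves.

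For a sign vector $s$ with negative set $I$, we have $b(U,s)=u_I+u_{U\setminus I}$. As $|T|$ is even,

$$\sum_sf(s)\,b(U,s)=2\sum_{I\subseteq U}(-1)^{|I\cap T|}u_I.$$

Taking $U=[K]$ gives $2p_T$. Taking $U=[K]\setminus\{k\}$ with $k\notin T$ gives $p_T+p_{T\cup\{k\}}$, which covers the sets of odd size.

*Step 2: matching moments.* Suppose that $\sum_{i=0}^Kv_i\,p(i)=0$ for every polynomial $p$ of degree below $L$. By symmetrization, the function $I\mapsto v_{|I|}/\binom K{|I|}$ is orthogonal to all parities of size below $L$. Step 1 then shows that

$$\nu=\sum_Iv_{|I|}\binom K{|I|}^{-1}u_I$$

is a combination of moves of length $\ell$. It satisfies $\|\nu\|=\sum_ii|v_i|$ and $h(\nu)=\sum_iv_i\,i\log i$.

Let $\lambda_y$ be the Lagrange weights for evaluating a polynomial at $0$ from the nodes $y\in\{2\}\cup\{1,4,\dots,L^2\}$. They sum to one, and

$$|\lambda_{j^2}|=\frac{2}{|j^2-2|}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac4{|j^2-2|}.$$

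Hence $\sum_y|\lambda_y|(1+\log(1+y))\le C_1$ for an absolute constant $C_1$.

Let $a$ be the least integer exceeding $e^{C_1+(1+C_1)\varepsilon}$. For a suitable $C_0$, hypothesis (b) gives $1+aL^2\le K$. Set $v_1=1$ and $v_{1+ay}=-\lambda_y/(1+ay)$. Set the other $v_i$ with $i\ge1$ to zero, and choose $v_0$ so that $\sum_iv_i=0$.

For $p(x)=p(0)+x\tilde p(x)$ of degree below $L$, interpolation gives

$$\sum_iv_ip(i)=\tilde p(1)-\sum_y\lambda_y\tilde p(1+ay)=0.$$

Finally, $\|\nu\|\le1+C_1$ and

$$|h(\nu)|=\Big|\log a+\sum_y\lambda_y\log(y+1/a)\Big|\ge\log a-C_1>\varepsilon\|\nu\|.\qquad∎$$

### A.4 Proof of Theorem 1

If $\ell_*^{1/R}$ is below a sufficiently large absolute constant, the exponent in (2) is negative for large $C$, and the bound is trivial. Otherwise, Proposition 4 supplies a witness with $\ell\ge c\ell_*$, where $0<c\le1$ is absolute. Put $q=\lfloor\ell^{1/R}\rfloor-1$. Then $q\ge\max\{1080,\,c\ell_*^{1/R}/2\}$ and $(q+1)^R\le\ell$. Proposition 3 gives $B_R>m^{2-2700/q}$, which implies (2). ∎

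### A.5 Proof of Lemma 5

**Step 1: a scalar identity.** Extend $\varphi$ from $[0,1]$ by the constant value $\varphi(1)$. On $[0,1]$ we have $0\le\varphi'(y)\le\min\{1,D^{-4}y^{-2}\}$. Hence

$$0\le\varphi(y)\le\min\{y,\,2/D^2\}\qquad(y\ge0).$$

Markov's polynomial inequality gives $|\varphi''|\le4D^2$ on $[0,1]$. Since $\varphi'(0)=1$, it follows that $0\le y-\varphi(y)\le2D^2y^2$ there. Define

$$\kappa_D=-4\log D-\varphi(1)+\int_0^1\frac{y-\varphi(y)}{y^2}\,dy.$$

For $0<x\le1$, the substitution $y=x/t$ gives

$$\int_0^{D^4}\varphi(x/t)\,dt=-x\log x-\kappa_Dx+x\int_0^{x/D^4}\frac{y-\varphi(y)}{y^2}\,dy.$$

The last term lies in $[0,2x/D^2]$. Summing over the eigenvalues of $\bar\rho$ shows that $\kappa_D+\int_0^{D^4}\operatorname{Tr}\varphi(\bar\rho/t)\,dt$ is within $2/D^2$ of $S(\bar\rho)$. Discarding $t<1/m$ costs at most another $2/D^2$.

**Step 2: truncation.** Let $N(t)$ be the total number of eigenvalues above $t/K$ among the matrices $w_k\rho_k$. Then $\int_0^\infty N(t)\,dt=K$, and $\bar\rho/t-H_t$ has rank at most $N(t)$.

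For $H\succeq0$, we have $\operatorname{Tr}\varphi(H)=\int_0^1\varphi'(y)\,\#\{i:\lambda_i(H)>y\}\,dy$. By interlacing, the counting functions of $\bar\rho/t$ and $H_t$ differ by at most $N(t)$. The two traces therefore differ by at most $2N(t)/D^2$. Integration over $t$ contributes $2K/D^2$. ∎

### A.6 Proofs of Theorems 6 and 8

For the chosen $D$, the error in (4) is at most $\varepsilon/2$. Let $\lambda=\log(mD^4)$, and draw a shared $t\in[1/m,D^4]$ with density $1/(\lambda t)$. The integral in (4) equals $\mathbb E[\lambda t\operatorname{Tr}\varphi(H_t)]$. For each theorem we give an unbiased estimator of this quantity with second moment $O(\lambda^2)$. Write $H=H_t$.

**One round.** Let $r=\lceil m^{1-1/D}\rceil$. Draw shared independent standard Gaussian $m\times r$ matrices $G_1,\dots,G_{2D-1}$, and let $G$ be their concatenation. Client $k$ sends $G^\top T_{k,t}G$. Put $W_i=G_iG_i^\top/r$. By cyclicity of the trace, the server can compute

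$$Z_j=\operatorname{Tr}(W_1H\cdots W_jH),\qquad1\le j<2D,$$

and $\mathbb E[Z_j\mid t]=\operatorname{Tr}H^j$.

Let $F$ be the swap on $\mathbb R^m\otimes\mathbb R^m$, and let $\omega=\sum_ie_i\otimes e_i$. Gaussian fourth moments give $\mathbb E\,W_i\otimes W_i=I+(F+\omega\omega^\top)/r$. Therefore

$$\mathbb E[Z_j^2\mid t]=\operatorname{Tr}\Big[\Big(\big(I+(F+\omega\omega^\top)/r\big)(H\otimes H)\Big)^j\Big].$$

Expand this into $3^j$ terms. The swap commutes with $H\otimes H$ and fixes $\omega$. A term without $\omega\omega^\top$ is at most $(\operatorname{Tr}H^j)^2\le t^{-2}$. A term with $a\ge1$ such factors is at most $r^{-a}$ times a product of $a$ traces of positive powers of $H$, hence at most $(tr)^{-a}$.

If $tr\ge1$, then $t^2(tr)^{-a}\le D^8$. If $tr<1$, then

$$t^2(tr)^{-a}\le t^{2-2D}r^{-2D}\le m^{2D-2}r^{-2D}\le1.$$

Thus $\mathbb E(tZ_j)^2\le3^jD^8$. Writing $\varphi(y)=\sum_j\varphi_jy^j$, the required estimator is $\lambda t\sum_j\varphi_jZ_j$. It uses $O(r^2)$ numbers per client.

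**Several rounds.** Draw a shared standard Gaussian vector $g$. In round $i$, client $k$ sends $T_{k,t}H^{i-1}g$, and the server broadcasts $H^ig$. After $D$ rounds, inner products of these vectors determine $g^\top\varphi(H)g$. Since $\varphi(H)\succeq0$, its conditional second moment is at most $3(\operatorname{Tr}\varphi(H))^2\le3/t^2$. The required estimator is $\lambda t\,g^\top\varphi(H)g$. It uses $O(m)$ numbers per client.

**Repetition and rounding.** In either protocol, average $O(\log^2m)$ independent copies run in parallel. By Chebyshev's inequality, the sampling error is at most $\varepsilon/4$ with probability at least $0.9$.

With probability $1-o(1)$, every Gaussian entry is at most $m$ in absolute value. All intermediate quantities are then polynomially bounded in $m$, and the computation has bounded degree. Rounding each transmitted number to $O(\log m)$ bits therefore changes the estimate by at most $\varepsilon/8$.

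Each client also sends $S(\rho_k)$ to accuracy $\varepsilon/8$. The server then has both $S(\bar\rho)$ and $\chi$ within $\varepsilon$. The costs are $O(m^{2-2/D}\log^3m)$ and $O(m\log^3m)$, respectively. ∎
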